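# Uniform Inference in Predictive Quantile Regressions with Several Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a test of quantile predictability that allows for serially correlated quantile scores and any fixed number of endogenous predictors. Its asymptotic size is controlled uniformly over a class of linear processes containing every first-order vector autoregression with spectral radius at most $1+\bar c/T$. Size control requires no density, moment or stationarity condition on the regression error, so slopes may vary across quantiles. Under density bounds, the test detects alternatives at the minimax rate for every pattern of persistence. With stationary or mildly integrated predictors, its local power can be made arbitrarily close to that of the conventional HAC Wald test. These results strengthen the size theorem of Maynard, Shimotsu and Kuriyama (2024), which is pointwise and requires one predictor and a stationary error. We also show that their statistic can diverge under the null when the error is not stationary.

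## 1 Introduction

This paper develops inference for quantile regressions of a return on several lagged predictors of unknown persistence. When a predictor is persistent and endogenous, the limit of the usual $t$-statistic depends on a local-to-unity parameter that has no consistent estimator. For mean regressions, Cavanagh et al. (1995) and Campbell and Yogo (2006) handle this parameter by a Bonferroni argument. Phillips (2014) shows that such procedures can fail for stationary predictors, and Elliott et al. (2015) switch to a standard test in that region.

Maynard, Shimotsu and Kuriyama (2024, henceforth MSK) bring these ideas to quantile regression. They condition only on the history of the predictor. The quantile scores may then be serially correlated, as happens under GARCH. Their main result, Proposition 4, bounds the limiting null rejection probability of a switching fully modified (FM) test by the sum $\alpha_1+\alpha_2$ of its two nominal levels.

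That result has three limitations. It holds for a fixed local-to-unity parameter or a fixed stationary root, but is not uniform. It allows one predictor, and MSK leave open the case of several predictors with mixed persistence. Finally, it rests on a common slope across quantiles and a stationary error, a restriction that MSK attribute to the literature as a whole.

We remove all three limitations with a single test.

1. Proposition 3, our main result, gives the bound $\alpha_1+\alpha_2$ uniformly, for joint and marginal hypotheses on any fixed number of predictors. Stationary, mildly integrated, local-to-unity, seasonal and repeated unit roots may occur together, with or without cointegration. The magnitude of the error is unrestricted.
2. Proposition 4 shows that the test attains the minimax detection rate throughout this class of predictors. Proposition 5 shows that, with stationary or mildly integrated predictors, it has at least the local power of the conventional level-$\alpha_2$ test.
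3. Proposition 6 gives a model with quantile-varying slopes in which our test is valid and rate optimal, while the FM statistic diverges under the null.

The tests of Lee (2016), Fan and Lee (2019) and Cai et al. (2023) allow several predictors, but, as MSK observe, they assume uncorrelated scores. The IVX instrument of the first two, also used by Liao et al. (2024), loses a power of $T$ in the estimation rate near a unit root. Liu et al. (2024) give a unified test for one predictor. Demetrescu et al. (2025) develop two-stage least squares tests that allow conditional and unconditional heteroskedasticity. Hoga (2026) uses self-normalization but excludes local-to-unity roots. For mean regressions, Holberg and Ditlevsen (2023) obtain uniform inference with martingale difference errors, excluding seasonal roots and higher-order integration. We know of no earlier quantile predictability test that is proved uniformly valid with serially correlated scores.

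Several of our tools are borrowed. The first-stage statistic comes from the method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), which we apply after a Gordin (1969) approximation. Inverting quantile scores follows Chernozhukov et al. (2009). Restricting nuisance parameters to a preliminary confidence set follows Berger and Boos (1994), Campbell and Dufour (1997) and Chaudhuri and Zivot (2011). Our eigenvalue bound adapts the block small-ball method of Simchowitz et al. (2018) to mixing innovations.

Section 2 presents the model and the approximation results. Section 3 defines the test and bounds its size. Section 4 studies power and quantile-varying slopes, and Section 5 concludes. Proofs are in the appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm and for cardinality, $\|\cdot\|_p$ for the $L^p$ norm, $\preceq$ for the semidefinite order, and $\mathrm{Id}$ for the identity matrix. The positive constants $c$ and $C$ may change between occurrences. Limits are taken as $T\to\infty$.

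## 2 Predictive Quantile Regression

### 2.1 Model and Assumptions

Fix $\tau\in(0,1)$. Let $x_t\in\mathbb R^K$, $z_t=(1,x_t')'$ and $d=K+1$. The model is
$$y_t=\gamma'z_{t-1}+u_t,\qquad \gamma=(\gamma_0,\gamma_1')',\qquad 1\le t\le T.$$
Put $\psi_\tau(u)=\tau-1\{u<0\}$ and $\psi_t=\psi_\tau(u_t)$, and let $v_t\in\mathbb R^K$ be the innovations of the predictors.

The law of the data may change arbitrarily with $T$. Only $K$, $\tau$ and the constants in the assumptions are fixed. A result proved along every such sequence of laws is therefore a uniform result.

**Assumption 1.** $E\psi_t=0$, and $E[\psi_tv_j]=0$ for $j<t$.

**Assumption 2.** $(y_t,x_t,v_t)$ is adapted to a filtration $(\mathcal G_t)_{t\ge0}$. For some $p>3$, $Ev_t=0$ and $\|v_t\|_p\le C$. The strong mixing coefficient between $\mathcal G_t$ and $\sigma\{(\psi_s,v_s):s\ge t+j\}$ is at most $a_j$, where $(a_j)$ is a fixed nonincreasing sequence with $a_0=1$ and $\sum_j a_j^{1/3-1/p}<\infty$.

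**Assumption 3.** There are a nonrandom vector $\mu$, a nonrandom invertible matrix $N_T$ and nonrandom matrices $A_{t,j}$ such that
$$\tilde x_t:=N_T^{-1}(x_t-\mu)=\iota_t+\sum_{j=1}^tA_{t,j}v_j,\qquad 0\le t\le T.$$
The $\iota_t$ are $\mathcal G_0$-measurable, $\max_t|\iota_t|=O_p(1)$, and the following hold.

(a) $\max_t\sum_j|A_{t,j}|^2\le C$ and $\max_j\sum_t|A_{t,j}|^2\le C$.

(b) For large $T$ and $t-s\ge\sqrt T$,
$$C\,\mathrm{var}\Big(\sum_{j=s+1}^tA_{t,j}v_j\Big)\succeq\sum_{j=s+1}^tA_{t,j}A_{t,j}'\succeq c\Big(\frac{t-s}{T}\Big)^{C}\mathrm{Id}.$$

For an autoregressive predictor, Assumption 1 follows from the restriction $P(u_t<0\mid x_{t-1},x_{t-2},\dots)=\tau$ used by MSK. The moment and mixing rates in Assumption 2 are implied by their Assumption 3. We differ in placing the initial condition and past $y_t$ in $\mathcal G_t$, and in not requiring stationarity.

None of $\mu$, $N_T$ and $A_{t,j}$ needs to be known. The leading case of Assumption 3 is
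$$x_t-\mu=\Phi(x_{t-1}-\mu)+v_t. \tag{1}$$
Let $\rho(\Phi)$ be the spectral radius of $\Phi$, and put $\Gamma_n=\sum_{j=0}^{n-1}\Phi^j\Phi^{j\prime}$.

**Proposition 1.** *Suppose that Assumption 2 and (1) hold, with $\rho(\Phi)\le1+\bar c/T$ for a fixed $\bar c\ge0$ and $\Gamma_T^{-1/2}(x_0-\mu)=O_p(1)$. Then Assumption 3 holds with $N_T=\Gamma_T^{1/2}$, and with constants that do not depend on $\Phi$, in each of the following cases.*

*(a) The covariance matrix of $(v_1',\dots,v_T')'$ is at least $c\,\mathrm{Id}$.*

*(b) $K=1$, $\Phi\ge-1+c$, and $v_t$ is a fixed stationary sequence with positive long-run variance.*

Case (a) places no restriction on the norm, eigenvectors or Jordan form of $\Phi$. Case (b) contains both regimes of MSK and all sequences between them.

Some condition like Assumption 3 is unavoidable. Let $\xi_t$ be independent symmetric signs, and let $e_t$ be independent standard normal variables, independent of the signs. Put
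$$v_t=\xi_t\xi_{t-1},\qquad x_t=v_1\cdots v_t,\qquad y_t=\beta\xi_{t-1}+e_t.$$
Then $(y_t,v_t)$ is 1-dependent. Each $\xi_t$ is independent of the whole predictor path, so the conditional median of $y_t$ is zero. However, $y_t=\xi_0\beta x_{t-1}+e_t$. This null law is thus an equal mixture of two regressions with slopes $\pm\beta$, and no test that is valid under it has average power above its level against them.

### 2.2 Asymptotic Behavior of the Quantile Score

For a candidate coefficient $g\in\mathbb R^d$, let $w_t(g)=z_{t-1}\psi_\tau(y_t-g'z_{t-1})$. Fix $\nu\in(0,1/2)$ and put $m=\lfloor T^\nu\rfloor$. For an interval of dates $I$, define
$$S_I(g)=\sum_{t\in I}w_t(g),\qquad \Omega_I(g)=\sum_{s,t\in I}\Big(1-\frac{|s-t|}{m}\Big)_+w_s(g)w_t(g)',\qquad V_I=\sum_{t\in I}z_{t-1}z_{t-1}'.$$
Write $z_t=L\tilde z_t$, where
$$\tilde z_t=\begin{pmatrix}1\\ \tilde x_t\end{pmatrix},\qquad L=\begin{pmatrix}1&0\\ \mu&N_T\end{pmatrix}.$$
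A tilde on a statistic means that $\tilde z_{t-1}$ replaces $z_{t-1}$, with the residuals unchanged. Put $r=2p/(p-1)\in(2,3)$.

**Proposition 2.** *Suppose that Assumptions 1–3 hold with $\max_t|\iota_t|\le C$. There are $\mathcal G_t$-martingale differences $D_t$ with $\|D_t\|_r\le C$ such that, for nonrandom intervals $I$:*

*(a) $\|\tilde S_I(\gamma)-\sum_{t\in I}D_t\|_r\le C$.*

*(b) If $|I|\ge m$, then*
$$|I|^{-1}E\Big|\tilde\Omega_I(\gamma)-\sum_{t\in I}D_tD_t'\Big|\le C\{m^{-1/2}+(m/|I|)^{1/p}\}.$$

*(c) If $\liminf|I|/T>0$, then $T^{-1}\tilde V_I$ and its inverse are $O_p(1)$.*

Thus the score is nearly a martingale, and the Bartlett estimator recovers its quadratic variation. That variation may remain random and need not converge.

## 3 Inference

### 3.1 First-Stage Confidence Set

Our first stage is a confidence set for $\gamma$ itself. Fix $\alpha_1,\epsilon\in(0,1)$. Let $I_0=\{1,\dots,\lfloor\epsilon T\rfloor\}$, and let $I_1$ contain the remaining dates. With $B=\tau(1-\tau)V_{I_0}$, define
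$$\Lambda(g)=S_{I_1}(g)'\{B+\Omega_{I_1}(g)\}^{-1}S_{I_1}(g)-\log\det\{\mathrm{Id}+B^{-1}\Omega_{I_1}(g)\}$$
and
$$\mathcal C_1=\big\{g:\ \Lambda(g)\le2\log(1/\alpha_1),\ \ S_{I_1}(g)'V_{I_1}^{-1}S_{I_1}(g)\le\log T\big\}. \tag{2}$$
If $B$ or $V_{I_1}$ is singular, set $\mathcal C_1=\mathbb R^d$.

The log determinant compensates for the randomness of the quadratic variation. It is $O_p(1)$ at $\gamma$, because $B$ has the correct order in every direction. The second inequality removes distant values of $g$, at which the HAC matrix is inflated.

### 3.2 Switching Score Test

Consider $H_0:R\gamma=b$, where $R$ is $k\times d$ of rank $k$. Let $J_0=\{1,\dots,\lfloor T/\log T\rfloor\}$, and let $J_1$ contain the remaining dates. With $h=T^{-1/5}$, define
$$\hat\Delta(g)=\frac1{2h|J_0|}\sum_{t\in J_0}1\{|y_t-g'z_{t-1}|\le h\}z_{t-1}z_{t-1}',\qquad H=R\hat\Delta(g)^{-1},$$
$$\Sigma_i=|J_i|^{-1}H\Omega_{J_i}(g)H'\quad(i=0,1),\qquad t(g)=|J_1|^{-1/2}\Sigma_0^{-1/2}HS_{J_1}(g).$$
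The vector $t(g)$ is a score version of the conventional HAC statistic. Call $g$ *stable* if $\hat\Delta(g)$ and $\Sigma_0$ are invertible and
$$|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-\mathrm{Id}|\le\frac1{\log T},\qquad \mathrm{tr}(\Sigma_0^{-1}HV_{J_1}H')\le T\log T. \tag{3}$$
We switch on normal critical values only at stable points, where a short initial sample predicts the later variance. For a closed set $\mathcal R\subset\mathbb R^k$ with standard normal probability $\alpha_2$, put
$$\mathcal C=\mathcal C_1\setminus\{g:\ g\text{ is stable and }t(g)\in\mathcal R\}.$$

The two-sided test takes $\mathcal R=\{t:|t|^2\ge\chi^2_{k,1-\alpha_2}\}$ and rejects if no $g\in\mathcal C$ has $Rg=b$. For $k=1$, the right-tailed test of $H_0:R\gamma\le b$ takes $\mathcal R=[z_{1-\alpha_2},\infty)$ and rejects if no $g\in\mathcal C$ has $Rg\le b$. Here $\chi^2_{k,1-\alpha_2}$ and $z_{1-\alpha_2}$ are the usual quantiles. Changing the signs of $R$ and $b$ gives the left-tailed test. No simulated critical values are needed.

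**Proposition 3.** *Suppose that Assumptions 1–3 hold. Then*
$$\limsup P(\gamma\notin\mathcal C_1)\le\alpha_1,\qquad \limsup P(\gamma\notin\mathcal C)\le\alpha_1+\alpha_2.$$
*Consequently, let $\mathcal P_T$ be any class of null laws satisfying these assumptions with common constants and with $\max_t|\iota_t|$ uniformly tight. Each of the tests above satisfies*
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P_T}P(\text{reject})\le\alpha_1+\alpha_2.$$

By Proposition 1, the supremum may range over all matrices $\Phi$ with $\rho(\Phi)\le1+\bar c/T$. The test does not use $\bar c$.

## 4 Power and Quantile-Varying Slopes

### 4.1 The Detection Rate

Power requires the errors to have some mass near zero. We allow their scale $s_T$ to be unknown and to vary with $T$.

**Assumption 4.** Given $\mathcal G_{t-1}$, $u_t$ has a density $f_t$. There are nonrandom $s_T>0$ and $\mathcal G_{t-1}$-measurable $\underline f_t,\bar f_t$ such that $f_t\le\bar f_t$ everywhere and $f_t(u)\ge\underline f_t$ for $|u|\le s_TT^{-1/3}$. Moreover:

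(a) $\lim_{\eta\downarrow0}\limsup_TT^{-1}\sum_tP(s_T\underline f_t<\eta)=0$.

(b) $s_TT^{-1}\sum_t\bar f_t|\tilde z_{t-1}|^3=O_p(\kappa_T)$ for a sequence with $\kappa_Tm\log T=O(\sqrt T)$.

For a stationary sequence of uniformly bounded conditional densities that are continuous and positive at zero, this holds with $s_T=\kappa_T=1$.

Measure the distance from the null hypothesis by
$$\varrho_T=\sqrt T\,s_T^{-1}\min\{|L'(g-\gamma)|:\ g\text{ satisfies }H_0\}.$$

**Proposition 4.** *Suppose that Assumptions 1–4 hold.*

*(a) $\sup_{g\in\mathcal C_1}|L'(g-\gamma)|=O_p(s_T/\sqrt T)$. Hence the test rejects with probability tending to one if $\varrho_T\to\infty$.*

*(b) Take any admissible predictor process. Let the $u_t$ be i.i.d. normal with $\tau$-quantile zero and variance $s_T^2$, independent of the predictors. If $\varrho_T\to0$, every test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$, even if the laws of the predictors and errors are known.*

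Under (1), the slope error therefore satisfies $|\Gamma_T^{1/2}(g_1-\gamma_1)|=O_p(s_T/\sqrt T)$ on $\mathcal C_1$. For $s_T=1$, this gives the following rates.

| Predictor | Slope rate |
|---|---|
| Stationary | $T^{-1/2}$ |
| Root $1-T^{-a}$, $0<a<1$ | $T^{-(1+a)/2}$ |
| Local to unity | $T^{-1}$ |

In a mixed system the rates hold simultaneously in the corresponding directions, with no logarithmic loss.

### 4.2 Stationary and Mildly Integrated Predictors

Let $z_t^*$ be the regressor vector built from the stationary solution of (1). Let $\Delta=E[f_t(0)z_{t-1}^*z_{t-1}^{*\prime}]$, and let $\Omega$ be the long-run variance of $z^*_{t-1}\psi_t$.

**Assumption 5.** (a) The conditions of Proposition 1 hold, and $\rho(\Phi)\le1-T^{-1+\eta_0}$ for a fixed $\eta_0\in(0,1)$.

(b) $s_T=1$, $\bar f_t\le C$, and $f_t$ is Lipschitz with constant $C$.

(c) $(\psi_t,v_t,f_t(0))$ extends to a stationary two-sided sequence that satisfies Assumption 1 and has mixing coefficients at most $a_j$.

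(d) $\tilde\Delta=L^{-1}\Delta L'^{-1}$ and $\tilde\Omega=L^{-1}\Omega L'^{-1}$ are at least $c\,\mathrm{Id}$.

**Proposition 5.** *Suppose that Assumptions 1–5 hold and*
$$T(R\gamma-b)'(R\Delta^{-1}\Omega\Delta^{-1}R')^{-1}(R\gamma-b)\to\zeta\in[0,\infty).$$
*Then the two-sided test satisfies*
$$\liminf P(\text{reject})\ge P\{\chi_k^2(\zeta)>\chi^2_{k,1-\alpha_2}\}.$$
*If $k=1$ and $R\gamma\ge b$, the right-tailed test satisfies $\liminf P(\text{reject})\ge P\{N(\sqrt\zeta,1)>z_{1-\alpha_2}\}$.*

These bounds are the local power functions of the conventional HAC tests at level $\alpha_2$. Since $\alpha_1$ may be any positive constant, the loss relative to level $\alpha_1+\alpha_2$ can be made arbitrarily small without changing the rate in Proposition 4. Taking $\zeta=0$ also shows that the size bound in Proposition 3 is tight up to $\alpha_1$.

### 4.3 A Model with Quantile-Varying Slopes

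Let $\tau=1/2$ and consider
$$y_t=\gamma_1x_{t-1}+(1+|x_{t-1}|)e_t,\qquad x_t=\sum_{j=1}^tv_j, \tag{4}$$
where $(e_t,v_t)$ is i.i.d. $N(0,\mathrm{Id})$. When $\gamma_1=0$, every quantile except the median is predictable. Section 4 of MSK allows such a volatility effect only when its coefficient is $o(T^{-1/2})$.

Assumptions 1–3 hold with $N_T=\sqrt T$. Assumption 4 holds with $s_T=\sqrt T$ and $\kappa_T=\log T$. For part (a), note that $s_T\underline f_t\ge c/M$ whenever $\sqrt T/M\le1+|x_{t-1}|\le M\sqrt T$ and $T$ is large. Part (b) follows from $E(1+|x_t|)^{-1}\le C(t+1)^{-1/2}\log(t+2)$.

Our test is therefore valid in (4), and it is consistent when $\sqrt T|\gamma_1|\to\infty$. This rate is optimal, since changing the slope by $\beta$ gives a Kullback–Leibler divergence of at most $T\beta^2/2$.

For comparison, let $\hat\gamma$ be the quantile regression estimator. Let $x^\mu_{t-1}$ be the demeaned predictor and $X^2=\sum_t(x_{t-1}^\mu)^2$. At a candidate local-to-unity parameter $c^*$, the FM statistic of MSK is
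$$t^+(c^*)=\frac1{\sqrt{1-\hat\delta_\tau^2}}\left[\frac{\hat f\hat\gamma_1X}{\hat\omega_\psi}-\frac{\hat\delta_\tau}{\hat\omega_vX}\Big\{\sum_tx_{t-1}^\mu\big(x_t-(1+c^*/T)x_{t-1}\big)-T\hat\lambda_{vv}\Big\}\right]. \tag{5}$$
We specify its nuisance estimators as follows.

- $\hat f$ is a kernel estimate of the residual density at zero. The kernel is nonnegative, and is continuous and positive at zero. The bandwidth lies in $[T^{-1/2}\log T,\,T^{1/2}/\log T]$ with probability tending to one.
- $\hat\omega_\psi^2$ is the Bartlett estimate, with lag $m$, of the long-run variance of the residual signs $\psi_\tau(y_t-\hat\gamma'z_{t-1})$.
- $\hat\omega_v\to_p1$, $\hat\lambda_{vv}\to_p0$ and $|\hat\delta_\tau|<1$.

**Proposition 6.** *Suppose that (4) holds with $\gamma_1=0$. For every $M<\infty$,*
$$\min_{|c^*|\le M}\ \mathrm{sign}(\hat\gamma_1)\,t^+(c^*)\to_p\infty.$$

Hence, outside an event of vanishing probability, the two-sided switching-FM test rejects this true null whenever its first-stage interval lies in $[-M,M]$ and selects the FM branch. The stationarity condition in MSK therefore cannot simply be deleted.

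## 5 Conclusion

We have given a quantile predictability test that is uniformly valid with several predictors of mixed persistence, serially correlated scores and quantile-varying slopes. It attains the minimax detection rate, and its loss of local power with stationary predictors can be made arbitrarily small.

Near a unit root the optimality concerns rates, and we do not claim greater power than the switching-FM test within MSK's model. Mildly explosive roots and a growing number of predictors are not covered. The test requires a search over $g$, and its finite-sample performance remains to be studied.

## Appendix A. Proofs

We may assume that $\max_t|\iota_t|\le C$. Indeed, on the $\mathcal G_0$-event $\{\max_t|\iota_t|>M\}$, set $\iota_t=0$ and rebuild $(x_t,y_t)$ from the same $(u_t,v_t)$. This preserves the assumptions and changes the data with arbitrarily small probability for large $M$.

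Write $E_t=E[\,\cdot\mid\mathcal G_t]$, $\theta=1/3-1/p$ and $q=6p/(p+3)>3$. Then $1/r=1/q+\theta$. We use Lemma 2.1 of McLeish (1975): if $a$ is the strong mixing coefficient between $Y$ and $\mathcal G$, then
$$\|E[Y\mid\mathcal G]-EY\|_{p_1}\le6a^{1/p_1-1/p_2}\|Y\|_{p_2},\qquad1\le p_1\le p_2\le\infty. \tag{6}$$
Lemmas 1–3 are stated and proved in Appendix B.

### A.1 Proof of Proposition 1

Take $A_{t,j}=N_T^{-1}\Phi^{t-j}$ and $\iota_t=N_T^{-1}\Phi^t(x_0-\mu)$. Both sums in Assumption 3(a) are at most $K$.

The Cayley–Hamilton theorem for $\Phi^n$ gives $\Phi^{Kn}=\sum_{i<K}c_i\Phi^{in}$, where $|c_i|\le\binom Ki\rho(\Phi)^{n(K-i)}$. Hence, for every vector $e$ and every $j\ge0$,
$$|e'\Phi^{Kn+j}|^2\le\Big(\sum_{i<K}c_i^2\Big)\sum_{i<K}|e'\Phi^{in+j}|^2. \tag{7}$$
For $n\le2T$ we have $\rho(\Phi)^n\le e^{2\bar c}$. Summing (7) over $j<n$ gives $\Gamma_{(K+1)n}\preceq C\Gamma_{Kn}$.

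An index of at least $2K(K+1)$ can therefore be enlarged by a factor $1+1/(2K)$ at the cost of a constant. Iterating,
$$\Gamma_{2T}\preceq C(T/n)^C\Gamma_n,\qquad 2K(K+1)\le n\le T.$$
This gives the second inequality in Assumption 3(b). It also gives $\Phi^t\Gamma_T\Phi^{t\prime}\preceq\Gamma_{2T}\preceq C\Gamma_T$ for $t\le T$. Thus $|N_T^{-1}\Phi^tN_T|\le C$ and $\max_t|\iota_t|=O_p(1)$.

The variance inequality is immediate in case (a). In case (b), with $n=t-s$, the ratio of the variance to $\sum_jA_{t,j}^2$ is
$$\sum_{|j|<n}\mathrm{cov}(v_0,v_j)\,\Phi^{|j|}\Gamma_{n-|j|}/\Gamma_n.$$
The weights are bounded by one, and the covariances are summable. Along any subsequence with $\Phi\to\phi\in(-1,1]$ and $\sqrt T\le n\le T$, the ratio tends to $\sum_j\mathrm{cov}(v_0,v_j)\phi^{|j|}$. For $\phi=1$ this is the long-run variance. Otherwise it is the integral of the spectral density against a strictly positive Poisson kernel. Every such limit is positive, which proves the uniform bound. ∎

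### A.2 Proof of Proposition 2

**Part (a).** Write $\tilde w_t=\tilde z_{t-1}\psi_t$. For $0\le i<t$, put $j=t-i$ and $s=i+\lfloor j/2\rfloor$. Split $\tilde z_{t-1}=Z_1+Z_2$, where $Z_2$ collects the terms in $v_{s+1},\dots,v_{t-1}$. By Lemma 1, both parts are bounded in $L^q$.

Since $Z_1$ is $\mathcal G_s$-measurable, Hölder's inequality and (6) give
$$\|E_i[Z_1\psi_t]\|_r\le\|Z_1\|_q\|E_s\psi_t\|_{1/\theta}\le Ca_{t-s}^\theta.$$
The variable $Z_2\psi_t$ has mean zero by Assumption 1, and it involves only dates after $s$. So (6) gives $\|E_i[Z_2\psi_t]\|_r\le Ca_{s+1-i}^\theta$. Together,
$$\|E_i\tilde w_t\|_r\le Ca^\theta_{\lfloor(t-i)/2\rfloor}. \tag{8}$$
It follows that $U_i=\sum_{t=i+1}^TE_i\tilde w_t$ is bounded in $L^r$. The variables $D_t=\tilde w_t+U_t-U_{t-1}$ are martingale differences, and (a) follows by telescoping.

**Part (b).** There are $m$ ways to partition the integers into consecutive blocks of length $m$. Intersect each partition with $I$. Two dates $s,t$ share a block in $(m-|s-t|)_+$ of the partitions. Hence $\tilde\Omega_I(\gamma)$ is the average over partitions of $\sum_iX_iX_i'$, where $X_i$ is the sum of $\tilde w_t$ over block $i$.

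Fix a partition. It has at most $3|I|/m$ blocks. Let $Y_i$ be the sum of $D_t$ over block $i$. Burkholder's inequality gives $\|Y_i\|_r\le C\sqrt m$, so (a) gives $E|X_iX_i'-Y_iY_i'|\le C\sqrt m$.

The matrices $Y_iY_i'-\sum_{t\in\text{block }i}D_tD_t'$ are martingale differences in $i$, with $L^{r/2}$ norms at most $Cm$. By the von Bahr–Esseen inequality, their sum has $L^{r/2}$ norm at most $Cm(|I|/m)^{2/r}$. Since $1-2/r=1/p$, (b) follows.

**Part (c).** Put $G=T^{-1}\tilde V_I$, where $|I|\ge\epsilon_0T$. Lemma 1 gives $E\,\mathrm{tr}\,G\le C$, so it remains to bound the smallest eigenvalue.

Fix an integer $n$ and a unit vector $e=(e_0,e_1')'$ with $e_1\ne0$. The constants below depend on neither. Define
$$l=\lfloor\epsilon_0T/(3n)\rfloor,\qquad t_i=\min I+2(i-1)l,\qquad \mathcal H_i=\{t_i+l+1,\dots,t_i+2l\},$$
and put $l_0=\lfloor\sqrt T\rfloor$. For $i\le n$ and $t\in\mathcal H_i$, write $e'\tilde z_t=Y_{1t}+Y_{2t}+Y_{3t}$. Here $Y_{2t}$ collects the innovations dated in $(t_i,t_i+l_0]$, $Y_{3t}$ collects the later ones, and $Y_{1t}$ is $\mathcal G_{t_i}$-measurable.

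By Lemma 1 and the second bound in Assumption 3(a),
$$T^{-1}\sum_i\sum_{t\in\mathcal H_i}EY_{2t}^2\le Cnl_0/T\to0. \tag{9}$$
By Lemma 1 and Assumption 3(b),
$$\|Y_{3t}\|_3\le C\|Y_{3t}\|_2,\qquad \|Y_{3t}\|_2\ge cn^{-C}|e_1|.$$
Hölder's inequality then gives $E|Y_{3t}|\ge c\|Y_{3t}\|_2$. The positive and negative parts of $Y_{3t}$ have equal means. Applying the Paley–Zygmund inequality to each yields a constant $\pi>0$ such that
$$P(Y_{3t}\ge\eta)\ge\pi,\qquad P(Y_{3t}\le-\eta)\ge\pi,\qquad \eta=cn^{-C}|e_1|.$$

Let
$$\chi_t=1\{Y_{1t}\ge0,\,Y_{3t}\ge\eta\}+1\{Y_{1t}<0,\,Y_{3t}\le-\eta\},$$
and let $\bar\chi_i$ be its average over $\mathcal H_i$. By (6), $E_{t_i}\bar\chi_i\ge\pi-o_p(1)$. Also, $\bar\chi_i\in[0,1]$ is $\mathcal G_{t_{i+1}}$-measurable. Azuma's inequality therefore gives $\sum_i\bar\chi_i\ge n\pi/2$ with probability at least $1-e^{-cn}-o(1)$.

When $\chi_t=1$, we have $|Y_{1t}+Y_{3t}|\ge\eta$. Combining this with (9),
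$$\limsup_TP\{(e'Ge)^{1/2}<cn^{-C}|e_1|\}\le e^{-cn}.$$
This bound is trivial when $e_1=0$. On $\{\mathrm{tr}\,G\le M^2\}$ we also have $(e'Ge)^{1/2}\ge\sqrt{\epsilon_0}|e_0|-M|e_1|$. The larger of the two lower bounds is at least $c_Mn^{-C}$ for every unit $e$.

On the same event, $e\mapsto(e'Ge)^{1/2}$ is $M$-Lipschitz. A union bound over a net of mesh $c_Mn^{-C}/(2M)$ gives
$$\limsup_TP\{\lambda_{\min}(G)^{1/2}<c_Mn^{-C}/2\}\le CM^{-2}+C_Mn^{Cd}e^{-cn}.$$
Choose $M$ large and then $n$ large. ∎

### A.3 Proof of Proposition 3

**First stage.** The statistics in (2) are unchanged when computed with tildes. By Proposition 2, $S_{I_1}(\gamma)'V_{I_1}^{-1}S_{I_1}(\gamma)=O_p(1)$. So $\gamma$ satisfies the second inequality in (2) with probability tending to one.

For the first inequality, put $\bar B=T^{-1}\tilde B$ and
$$M_T=T^{-1/2}\sum_{I_1}D_t,\qquad Q_T=T^{-1}\sum_{I_1}D_tD_t',\qquad \varepsilon_T=T^{-r/2}\sum_{I_1}E_{t-1}|D_t|^r=o_p(1).$$
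Since $2<r<3$, there is a constant $C_r$ with $e^{x-x^2/2}\le1+x+C_r|x|^r$ for all real $x$. Apply this with $x=T^{-1/2}\lambda'D_t$ and condition successively. For every $\lambda\in\mathbb R^d$,
$$E_{\lfloor\epsilon T\rfloor}\exp\{\lambda'M_T-\tfrac12\lambda'Q_T\lambda-C_r|\lambda|^r\varepsilon_T\}\le1.$$

Let $\mathcal M_T$ be the integral of this exponential against the $N(0,\bar B^{-1})$ law of $\lambda$, and set $\mathcal M_T=0$ if $\bar B$ is singular. Because $\bar B$ is $\mathcal G_{\lfloor\epsilon T\rfloor}$-measurable, $E\mathcal M_T\le1$.

By dominated convergence, the integral is continuous in $(\bar B,M_T,Q_T,\varepsilon_T)$ wherever $\bar B$ is positive definite. At $\varepsilon_T=0$ it equals
$$\det(\mathrm{Id}+\bar B^{-1}Q_T)^{-1/2}\exp\{\tfrac12M_T'(\bar B+Q_T)^{-1}M_T\}.$$
The variables $\bar B$, $\bar B^{-1}$, $M_T$ and $Q_T$ are $O_p(1)$. Proposition 2 thus gives $e^{\Lambda(\gamma)/2}=\mathcal M_T+o_p(1)$. Markov's inequality yields $\limsup P(\gamma\notin\mathcal C_1)\le\alpha_1$.

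**Second stage.** Evaluate all statistics at $\gamma$. The matrix $W=\Sigma_0^{-1/2}HL$ is $\mathcal G_{|J_0|}$-measurable. Let $\bar W=W$ if $W$ is defined and $|W|\le\log T$, and let $\bar W=0$ otherwise.

When $\gamma$ is stable, $|W|^2\lambda_{\min}(T^{-1}\tilde V_{J_1})\le\log T$. Proposition 2(c) then gives $P(\gamma\text{ is stable},\ \bar W\ne W)\to0$.

For $t\in J_1$, define the martingale differences $d_t=|J_1|^{-1/2}\bar WD_t$. They satisfy $\sum E|d_t|^r\le C(\log T)^rT^{1-r/2}\to0$. On $\{\bar W=W\}$, Proposition 2 gives
$$t(\gamma)=\sum d_t+o_p(1),\qquad \Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}=\sum d_td_t'+O_p(T^{-c}).$$
By (3) and Lemma 2 with $\eta_T=2/\log T$,
$$\limsup P\{\gamma\text{ is stable},\ t(\gamma)\in\mathcal R\}\le\alpha_2.$$

Adding the two bounds proves the coverage statement. Under $H_0$, rejection implies $\gamma\notin\mathcal C$. Applying this to a sequence of laws that approaches the supremum over $\mathcal P_T$ proves the uniform statement. ∎

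### A.4 Proof of Proposition 4

Parametrize $g$ by $\delta=\sqrt T\,s_T^{-1}L'(g-\gamma)$, and define
$$F_I(\delta)=T^{-1/2}\{\tilde S_I(\gamma)-\tilde S_I(g)\}=T^{-1/2}\sum_{t\in I}\tilde z_{t-1}\big[1\{u_t<s_TT^{-1/2}\delta'\tilde z_{t-1}\}-1\{u_t<0\}\big]. \tag{10}$$

**Part (a).** The second inequality in (2) and Proposition 2 give $\sup_{\mathcal C_1}|F_{I_1}(\delta)|=O_p(\sqrt{\log T})$. By Lemma 3(a) with $l_T=\log T$, all points of $\mathcal C_1$ have $|\delta|<\log T$ with probability tending to one.

Lemma 3(b) and Proposition 2(b) now give $\sup_{\mathcal C_1}|T^{-1}\tilde\Omega_{I_1}(g)|=O_p(1)$. The log determinant in $\Lambda(g)$ is therefore $O_p(1)$ uniformly on $\mathcal C_1$. The first inequality in (2) then yields $\sup_{\mathcal C_1}|T^{-1/2}\tilde S_{I_1}(g)|=O_p(1)$, and hence $\sup_{\mathcal C_1}|F_{I_1}(\delta)|=O_p(1)$.

A second use of Lemma 3(a) shows that $P(\sup_{\mathcal C_1}|\delta|>l_T)\to0$ whenever $l_T\to\infty$ and $l_T\le\log T$. This is equivalent to $\sup_{\mathcal C_1}|\delta|=O_p(1)$. Every null point has $|\delta|\ge\varrho_T$, so consistency follows.

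**Part (b).** Let $g$ be the null point with $|\delta|=\varrho_T$. The Kullback–Leibler divergence between the laws with coefficients $g$ and $\gamma$ is
$$\frac1{2T}\sum_tE(\delta'\tilde z_{t-1})^2\le C\varrho_T^2\to0.$$
Pinsker's inequality completes the proof. ∎

### A.5 Proof of Proposition 5

**Step 1: laws of large numbers.** Put $n=\lceil T^{1-\eta_0/2}\rceil$. Summing (7) over all $j\ge0$ gives
$$\Gamma_\infty-\Gamma_{Kn}\preceq Ce^{-T^c}\Gamma_\infty.$$
Thus $\Gamma_\infty\preceq2\Gamma_T$ for large $T$, and $\Phi^t\Gamma_T\Phi^{t\prime}\preceq Ce^{-T^c}\Gamma_T$ for $t\ge Kn$. Let $z_t^\circ$ be $\tilde z_t$ with the initial condition and all lags of order $Kn$ or more removed. By Lemma 1, for $t\ge Kn$ both $\tilde z_t$ and $L^{-1}z_t^*$ are within $O(e^{-T^c})$ of $z_t^\circ$ in $L^q$.

We use the following fact. Let $Y_j$ be stationary, bounded in $L^{r/2}$, and a function of a moving window of at most $T^{1-\eta}$ terms of the mixing sequence. Then its average over at least $T/(2\log T)$ consecutive dates is $EY_j+O_p(T^{-c})$. Indeed, truncation at $T^{\eta/4}$ costs $O(T^{-\eta(r/2-1)/4})$ in $L^1$. By (6), the truncated average has variance $O(T^{-\eta/2}\log T)$.

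Taking $Y_t=f_t(0)z^\circ_{t-1}z_{t-1}^{\circ\prime}$ gives
$$|J_i|^{-1}\sum_{t\in J_i}f_t(0)\tilde z_{t-1}\tilde z_{t-1}'=\tilde\Delta+o_p(1),\qquad i=0,1. \tag{11}$$

Next, $\tilde\Omega_{J_i}(\gamma)=m^{-1}\sum_jX_jX_j'$, where $X_j$ sums $\tilde w_t$ over $J_i\cap(j,j+m]$. Proposition 2(a) gives $\|X_j\|_r\le C\sqrt m$. The windows that are incomplete or begin by date $Kn$ contribute $O(n+m)$ in $L^1$. In the others, replace $\tilde z_t$ by $z_t^\circ$ and use the fact above.

Together with Lemma 3(b), this gives, uniformly over $|\delta|\le M$,
$$|J_i|^{-1}\tilde\Omega_{J_i}(g)=\Omega^\circ+O_p(T^{-c}),\qquad i=0,1, \tag{12}$$
for a common nonrandom matrix $\Omega^\circ$. The argument for (8) bounds the autocovariances of $L^{-1}z_{t-1}^*\psi_t$ by a fixed summable sequence. Hence $\Omega^\circ=\tilde\Omega+o(1)$.

**Step 2: linearization.** Fix $\delta$. By the Lipschitz condition and (11), the conditional means of the terms in (10) sum to $\tilde\Delta\delta+o_p(1)$ over $J_1$. The remaining martingale has variance $O(T^{-1/2})$. Thus $G(\delta):=F_{J_1}(\delta)-\tilde\Delta\delta=o_p(1)$.

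To make this uniform over $|\delta|\le M$, take a finite $\eta/2$-net of the ball of radius $M+1$, with $\eta<1$. If $G(\delta)\ne0$, choose a net point $\delta^*$ within $\eta/2$ of $\delta+\eta G(\delta)/|G(\delta)|$. Formula (10) shows that
$$\{F_{J_1}(\delta^*)-F_{J_1}(\delta)\}'(\delta^*-\delta)\ge0.$$
It follows that $|G(\delta)|\le3|G(\delta^*)|+C\eta$. Hence $\sup_{|\delta|\le M}|G(\delta)|=o_p(1)$.

We also have $L^{-1}\hat\Delta(g)L'^{-1}=\tilde\Delta+o_p(1)$ uniformly over $|\delta|\le M$. At $g=\gamma$, the sum of conditional means differs from (11) by $O_p(h)$. The martingale remainder has absolute moment of order $3/2$ at most $C(h|J_0|)^{-1/2}$. Moving from $\gamma$ to $g$ changes an indicator only if $\big||u_t|-h\big|\le MT^{-1/2}|\tilde z_{t-1}|$. These terms contribute $O(T^{-1/2}/h)$ in $L^1$.

**Step 3: the test.** By (12), both $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}=\mathrm{Id}+O_p(T^{-c})$ and $\Sigma_0^{-1/2}HL=O_p(1)$ hold uniformly over $|\delta|\le M$. All these points are therefore stable with probability tending to one.

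Write $RL'^{-1}=\Xi\tilde R$, where $\tilde R$ has orthonormal rows and $\Xi$ is positive definite. Put
$$\Upsilon=\tilde R\tilde\Delta^{-1}\tilde\Omega\tilde\Delta^{-1}\tilde R',\qquad Z_T=\Upsilon^{-1/2}\tilde R\tilde\Delta^{-1}T^{-1/2}\tilde S_{J_1}(\gamma).$$
Proposition 2, (12) and the martingale central limit theorem give $Z_T\Rightarrow N(0,\mathrm{Id})$. The factor $\Xi$ cancels from $|t(g)|^2$, so uniformly over $|\delta|\le M$,
$$|t(g)|^2=\big|Z_T+\sqrt T\,\Upsilon^{-1/2}\Xi^{-1}R(\gamma-g)\big|^2+o_p(1).$$
For $k=1$, the corresponding expansion holds for $t(g)$ itself.

The shift is the same for every $g$ with $Rg=b$, and its squared length tends to $\zeta$. When $k=1$, it is no smaller for $Rg\le b$. Finally, Proposition 4 places $\mathcal C_1$ inside $\{|\delta|\le M\}$ with probability arbitrarily close to one. Both claims follow. ∎

### A.6 Proof of Proposition 6

Almost surely, $\hat\gamma$ is unique and at most two residuals vanish. Its first-order condition bounds the full-sample score $|\tilde S(\hat\gamma)|$ by $2\max_t|\tilde z_t|=O_p(1)$. Lemma 3 and Proposition 2 then give
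$$|\hat\gamma_0|+\sqrt T|\hat\gamma_1|=O_p(1),\qquad\hat\omega_\psi=O_p(1).$$
Standard random walk limits show that $X/T$ has a positive limit in distribution. They also show that the second term in the brackets of (5) is $O_p(1)$ uniformly over $|c^*|\le M$. It therefore suffices to prove that $\sqrt T|\hat\gamma_1|$ is bounded away from zero in probability and that $\sqrt T\hat f\to_p\infty$.

Let $P_\beta$ be the law with slope $\beta$. By regression equivariance and Pinsker's inequality, for $\beta>0$,
$$P_0(-\beta<\hat\gamma_1\le\beta)=P_0(\hat\gamma_1\le\beta)-P_{2\beta}(\hat\gamma_1\le\beta)\le\beta\sqrt T.$$
This proves the first claim.

For the second, let $\mathcal T=\{t:\eta\sqrt T\le|x_{t-1}|\le\sqrt T\}$. With $\mathbb W$ a standard Brownian motion,
$$A_T:=T^{-1/2}\sum_{t\in\mathcal T}\frac1{1+|x_{t-1}|}\Rightarrow\int_0^1\frac{1\{\eta\le|\mathbb W(s)|\le1\}}{|\mathbb W(s)|}\,ds.$$
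The limit diverges as $\eta\downarrow0$, because Brownian local time is continuous and positive at zero. For any $M_1$, we can thus choose $\eta$ so that $A_T\ge M_1$ with probability arbitrarily close to one.

Consider $g$ on a grid of mesh $1/T$ with $|g_0|+\sqrt T|g_1|\le M_2$, and dyadic $h'\in[cT^{-1/2}\log T,\,T^{1/2}/\log T]$. There are $O(T^2)$ such pairs. Given the predictor path, the count
$$\#\{t\in\mathcal T:\ |y_t-g'z_{t-1}|\le h'\}$$
is a sum of independent indicators. For large $T$ its mean is at least $ch'\sqrt TA_T$, where $c$ does not depend on $\eta$, $M_1$ or $M_2$.

On $\{A_T\ge M_1\}$, Chernoff's inequality shows that every count is at least half its mean, except with probability $O(T^2e^{-cM_1\log T})$. This tends to zero for large $M_1$.

Rounding $\hat\gamma$ to the grid changes the residuals on $\mathcal T$ by at most $2T^{-1/2}=o(h')$. The kernel is bounded below near zero. Taking $h'$ to be a sufficiently small constant multiple of the bandwidth, up to a factor of two, gives $\sqrt T\hat f\ge cM_1$. Since $M_1$ is arbitrary, the second claim follows. ∎

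## Appendix B. Auxiliary Results

**Lemma 1.** *Under Assumption 2, nonrandom matrices $C_j$ satisfy $\|\sum_jC_jv_j\|_q\le C(\sum_j|C_j|^2)^{1/2}$. In particular, $\|\tilde z_t\|_q\le C$ under Assumption 3 with bounded $\iota_t$.*

*Proof.* It suffices to treat scalar $X_j=C_jv_j$. Proposition 4 of Dedecker and Doukhan (2003) states that centered variables with natural filtration $\mathcal F_i$ satisfy, for $q\ge2$,
$$\Big\|\sum_iX_i\Big\|_q^2\le2q\sum_i\max_{l\ge i}\Big\|X_i\sum_{j=i}^lE[X_j\mid\mathcal F_i]\Big\|_{q/2}.$$
Since $2/q=1/p+1/3$, Hölder's inequality and (6) bound the right side by
$$C\sum_{i\le j}|C_i||C_j|a_{j-i}^\theta\le C\sum_j|C_j|^2.\qquad∎$$

**Lemma 2.** *Let $d_t$ be a martingale difference array in $\mathbb R^k$ with $\sum E|d_t|^r\to0$. Let $Y_T=\sum d_t+o_p(1)$ and $\mathcal E_T=\{|\sum d_td_t'-\mathrm{Id}|\le\eta_T\}$, where $\eta_T\to0$. For every closed set $\mathcal R$,*
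$$\limsup P(Y_T\in\mathcal R,\ \mathcal E_T)\le P\{N(0,\mathrm{Id})\in\mathcal R\}.$$

*Proof.* We use the standard device of stopping a martingale and completing its variance. Stop the array when the largest eigenvalue of $\sum_{s\le t}d_sd_s'$ first exceeds $1+\eta_T$, or at its end if this never happens. The stopped sum of outer products $Q^*$ satisfies
$$Q^*\preceq(1+\eta_T+\max_t|d_t|^2)\,\mathrm{Id}.$$
Append $T$ increments $T^{-1/2}(\mathrm{Id}-Q^*)_+^{1/2}\xi_i$, where the $\xi_i$ are standard normal vectors independent of each other and of the data.

In the extended martingale array, the sum of outer products tends to $\mathrm{Id}$ in probability, and the largest increment tends to zero in $L^2$. By the central limit theorem of McLeish (1974) and the Cramér–Wold device, its sum $Y_T^*$ converges to $N(0,\mathrm{Id})$.

On $\mathcal E_T$ there is no early stopping, and the appended sum is $O_p(\sqrt{\eta_T})$. Hence $Y_T1_{\mathcal E_T}+Y_T^*1_{\mathcal E_T^c}\Rightarrow N(0,\mathrm{Id})$. The portmanteau theorem gives the result. ∎

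**Lemma 3.** *Suppose that Assumptions 1–4 hold, and define $\delta$ and $F_I$ as in (10).*

*(a) If $\liminf|I|/T>0$ and $1\le l_T\le\log T$, then $l_T/\inf_{|\delta|\ge l_T}|F_I(\delta)|=O_p(1)$.*

*(b) Uniformly over intervals $I$, unit vectors $e$ and $|\delta|\le\log T$,*
$$\big|\{e'\tilde\Omega_I(g)e\}^{1/2}-\{e'\tilde\Omega_I(\gamma)e\}^{1/2}\big|^2=O_p(\kappa_Tm\sqrt T\log T).$$

*Proof.* (a) For a unit vector $e$, each term of $e'F_I(le)$ is nonnegative and nondecreasing in $l\ge0$. It suffices to bound $\inf_{|e|=1}e'F_I(l_Te)$ from below.

By Proposition 2(c) and Lemma 1, we can choose $c$ and $C$ so that $T^{-1}\tilde V_I\succeq c\,\mathrm{Id}$ and $T^{-1}\sum|\tilde z_{t-1}|^3\le C$ with probability arbitrarily close to one. On this event, Hölder's inequality gives, for every unit $e$,
$$c\le4\eta^2+C^{2/3}\big(T^{-1}\#\{t\in I:|e'\tilde z_{t-1}|\ge2\eta\}\big)^{1/3}.$$
For a small $\eta$, the count is therefore at least $2\pi T$, for some $\pi>0$.

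Next choose $M$ so that, with probability arbitrarily close to one, at most $\pi T$ dates have $|\tilde z_{t-1}|>M$ or $s_T\underline f_t<1/M$. Take a finite $\eta/M$-net of the unit sphere. For a net point $e^*$, call $t\in I$ good if
$$|e^{*\prime}\tilde z_{t-1}|\ge2\eta,\qquad|\tilde z_{t-1}|\le M,\qquad s_T\underline f_t\ge1/M.$$
This event is $\mathcal G_{t-1}$-measurable. Let $\mathcal N$ count the good dates at which
$$0<u_t\,\mathrm{sign}(e^{*\prime}\tilde z_{t-1})<\eta l_Ts_TT^{-1/2},$$
and let $\mathcal A$ be the sum of the corresponding conditional probabilities. On the events above, $\mathcal A\ge A:=\pi\eta l_T\sqrt T/M$ for large $T$.

Successive conditioning gives $E\exp\{-\mathcal N+(1-\exp(-1))\mathcal A\}\le1$. Therefore
$$P(\mathcal N\le A/2,\ \mathcal A\ge A)\le\exp(-A/8)\to0.$$
If $|e-e^*|\le\eta/M$, each date counted by $\mathcal N$ contributes at least $\eta T^{-1/2}$ to $e'F_I(l_Te)$. A union bound over the net gives $\inf_ee'F_I(l_Te)\ge\pi\eta^2l_T/(2M)$ with probability arbitrarily close to one.

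(b) The matrix of Bartlett weights is positive semidefinite, with operator norm at most $m$. By the triangle inequality for the associated seminorm, the left side is at most
$$m\sum_{t=1}^T|\tilde z_{t-1}|^2\,1\{|u_t|\le s_TT^{-1/2}|\tilde z_{t-1}|\log T\}.$$
The conditional means of these terms sum to at most
$$2ms_TT^{-1/2}\log T\sum_t\bar f_t|\tilde z_{t-1}|^3=O_p(\kappa_Tm\sqrt T\log T).$$
By Lenglart's inequality, a sum of nonnegative adapted variables inherits any $O_p$ bound on the sum of its conditional means. ∎
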